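# OPTIMALITY CONDITIONS FOR NETWORK SYNCHRONIZATION WITH SUMS OF BINARY DIRECTIONS

Claude

*Autonomous unpublished manuscript*

Hassin proved that a sum of losses, each depending on the difference of two node variables and having one-sided derivatives, has no descent direction unless it has a binary one. We extend this first-order condition to a global condition that does not require convexity. Suppose that the losses are Lipschitz, or satisfy a more general curvature bound, and that no sum of $k$ multiples of binary vectors improves a given solution. We show that this solution globally minimizes the objective plus a penalty on the displacement from it. The penalty is weighted by the curvature constants, and its coefficient is $O(1/(k\log(k+1)))$ on every network. This order is best possible. We also obtain a bound for nonseparable Lipschitz losses, and an approximation threshold at $k=\log_2 n$ for periodic Lipschitz losses of linear growth on $n$ nodes.

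Let $G=(N,A)$ be a graph with $n$ nodes. In the *network synchronization* problem one minimizes

$$f(x)=\sum_{(i,j)\in A} g_{ij}(x_i-x_j)$$

over $x\in\mathbb R^n$, for given *loss functions* $g_{ij}$. In traffic signal control and timetabling the losses are periodic, so convexity cannot be assumed.

Hassin (1996) proposed a local search in which a subset of the variables is shifted by a common amount. His main theorem, for losses with one-sided derivatives, says that if the directional derivative $f'(x,b)$ is nonnegative for every binary vector $b$, then $f'(x,d)\ge0$ for every $d$. He deduced a test for global optimality when the losses are convex. He also pointed out that his search carries no guarantee relative to the optimum, and that his method depends on arc separability.

The first-order theorem can be viewed as a property of the extension of set functions studied by Lovász (1983). Its convex case belongs to the theory of L-convex functions (Murota 2003), and underlies the algorithms of Bioucas-Dias and Valadão (2007) and Kolmogorov and Shioura (2009). Landrieu and Obozinski (2017) and Raguet and Landrieu (2018) gave first-order cut tests for total variation losses with an additional smooth nonseparable term.

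Global guarantees for other large neighborhoods are known for special losses, such as metric losses (Boykov et al. 2001) and truncated convex losses (Kumar et al. 2011). Closest in spirit to our result is that of Lang et al. (2021): in a Potts model, a local optimum for expansion moves is a global optimum of a perturbed instance. In periodic timetabling, shifts of node sets are used as heuristics (Nachtigall and Opitz 2008, Goerigk and Schöbel 2013).

In this paper we determine what is certified when $k$ successive shifts cannot produce a net improvement. For losses that satisfy the curvature bound (1) below, the solution is globally optimal up to a weighted displacement penalty of order $1/(k\log(k+1))$, and no smaller order is possible (Theorems 1 and 4). Both of Hassin's theorems are cases in which $k=1$ and the error vanishes. The same order is optimal for nonseparable Lipschitz losses of differences (Theorem 6).

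When $k\ge\log_2 n+s$ with $s\ge2$, the penalty can be charged to the changes of the arc differences alone, with coefficient $O(1/s)$ (Theorem 3). For periodic Lipschitz losses with a fixed relative rate of linear growth, this gives an approximation ratio $1+O(1/s)$ for large $s$, on every graph and for all weights. For $k\le\log_2 n-1$ the ratio can be infinite (Theorem 5). These are optimality conditions, and we do not claim that they can be tested in polynomial time.

We first state the assumptions and develop two tools, a random decomposition of a direction and a system of subset sums. We then prove the optimality conditions and the lower bound, and finally turn to periodic and nonseparable losses.

## 1. A MATHEMATICAL FORMULATION

A *$k$-move* is a vector $t_1b^1+\cdots+t_kb^k$, where $t_1,\dots,t_k\in\mathbb R$ and $b^1,\dots,b^k\in\{0,1\}^n$. A solution $x$ is *$k$-optimal* if $f(x+v)\ge f(x)$ for every $k$-move $v$. Throughout, $k\ge1$.

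Fix $x$, and write

$$r_{ij}(t)=g_{ij}(x_i-x_j+t)-g_{ij}(x_i-x_j),$$

$$F(d)=f(x+d)-f(x)=\sum_{(i,j)\in A}r_{ij}(d_i-d_j).$$

Let $1\le p\le2$. We assume that each $r=r_{ij}$ has constants $\alpha=\alpha_{ij}\ge0$ and $\beta=\beta_{ij}\ge0$ such that

$$-\alpha|t-t'|^p\le\frac{\lambda r(t)+(1-\lambda)r(t')-r(\lambda t+(1-\lambda)t')}{\lambda(1-\lambda)}\le\beta|t-t'|^p \tag{1}$$

whenever $tt'\ge0$ and $0<\lambda<1$. Thus $\alpha$ bounds the departure from convexity and $\beta$ bounds the departure from concavity. A breakpoint at $t=0$ is not restricted at all.

Let $r[t,u]$ denote the slope of the chord over $[t,u]$. An equivalent form of (1) is

$$-\alpha(t'-t)^{p-1}\le r[u,t']-r[t,u]\le\beta(t'-t)^{p-1},\qquad t<u<t',\quad tt'\ge0. \tag{2}$$

Every loss with Lipschitz constant $w$ satisfies (1) at every $x$, with $p=1$ and $\alpha=\beta=2w$. A loss with a Lipschitz derivative satisfies it with $p=2$. If $r$ is linear on each side of $0$, then $\alpha=\beta=0$.

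We measure a displacement $d$ by

$$P(d)=\sum_{(i,j)\in A}\alpha_{ij}|d_i-d_j|^p,\qquad Q(d)=\sum_{(i,j)\in A}\beta_{ij}\left(|d_i|^p+|d_j|^p\right).$$

**Lemma 1.** *Let $r$ satisfy (1) and $r(0)=0$.*

*(a) If finitely or countably many numbers $\lambda_\nu\ge0$ sum to $1$, then for every real $\ell$,*

$$\sum_\nu r(\lambda_\nu\ell)\le r(\ell)+\alpha|\ell|^p\Big(1-\sum_\nu\lambda_\nu^2\Big).$$

*(b) If a random variable $Y$ has finitely many values, all nonnegative or all nonpositive, then*

$$\mathbb E\,r(Y)\le r(\mathbb EY)+\beta\,\mathbb E|Y-\mathbb EY|^p.$$

**Proof.** Taking $t'=0$ in (1) shows that $r(t)/t$ is bounded for nonzero $t$ in any bounded set. Hence the series in (a) converges absolutely. The left inequality of (1) gives

$$r(\lambda_\nu\ell)\le\lambda_\nu r(\ell)+\alpha\lambda_\nu(1-\lambda_\nu)|\ell|^p,$$

and summation proves (a).

In (b) we may assume by symmetry that $Y\ge0$. The case $\mathbb EY=0$ is trivial, so let $u=\mathbb EY>0$. For $0\le t<u<t'$, inequality (2) and the subadditivity of $z^{p-1}$ give

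$$r[u,t']-\beta(t'-u)^{p-1}\le r[t,u]+\beta(u-t)^{p-1}.$$

Choose $\sigma$ between the supremum of the left side and the infimum of the right side. Then $r(z)\le r(u)+\sigma(z-u)+\beta|z-u|^p$ for all $z\ge0$. Substitute $z=Y$ and take expectations. ∎

## 2. DECOMPOSITION OF A DIRECTION

Hassin's proof peels binary vectors off a direction, one level at a time. For nonlinear losses each such split causes an error, which Lemma 1(a) bounds. We therefore split only rarely, and round the resulting pieces to $k$-moves.

Let $Z$ be a finite nonempty set of reals. Its Hardy–Littlewood maximal function is

$$M(z)=\sup_{J\ni z}\frac{\#(Z\cap J)}{|J|},$$

where $J$ ranges over closed bounded intervals of positive length $|J|$. Put $\rho=1/M$. This function vanishes on $Z$, is positive elsewhere, and is bounded on bounded sets.

Part (a) of the next lemma is the classical maximal inequality. Part (b) is a case of the result of Coifman and Rochberg (1980) that the logarithm of a maximal function has bounded mean oscillation. We include the short proofs.

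**Lemma 2.** *(a) For $y>0$, the set $\{M>y\}$ has measure at most $2\,\#Z/y$.*

*(b) If $z,z'$ are independent and uniform in a closed bounded interval $I$ of positive length, then $\mathbb E|\ln\rho(z)-\ln\rho(z')|\le3$.*

**Proof.** An interval with $\#(Z\cap J)>y|J|$ keeps this property when slightly lengthened. Hence $\{M>y\}$ is open, and each of its compact subsets is covered by finitely many such intervals. In a minimal subcover no point belongs to three intervals. Their total length is therefore at most $2\,\#Z/y$, which proves (a).

For (b), let $M_0=\inf_I M$, and let $I^*$ be the concentric interval of length $3|I|$. Since $I^*\supset I$, we have $\#(Z\cap I^*)\le3|I|M_0$.

Suppose that $J$ meets $I$ and is not contained in $I^*$. Then $|J|\ge|I|$, so $J\cup I$ is an interval of length at most $2|J|$ containing $I$. It follows that $\#(Z\cap J)/|J|\le2M_0$.

Thus, on $I$, values of $M$ above $2M_0$ are determined by intervals inside $I^*$. Applying (a) to $Z\cap I^*$, we see that the nonnegative variable $X=\ln(M(z)/M_0)$ satisfies $\Pr(X>t)\le6e^{-t}$ for $t\ge\ln2$. For $0\le t<\ln2$ this bound is trivial. If $X'$ is an independent copy, then

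$$\mathbb E|X-X'|=2\int_0^\infty\Pr(X>t)\Pr(X\le t)\,dt\le2\int_0^\infty\min\{\tfrac14,6e^{-t}\}\,dt=\frac{1+\ln24}{2}<3.\qquad∎$$

Fix a direction $d$ and a number $L>0$. Let $U$ be uniform in $[0,1)$, and for $\nu\in\mathbb Z$ define

$$\tau_\nu=e^{(\nu+U)L},\qquad W_\nu=\{z:\tau_\nu\le\rho(z)<\tau_{\nu+1}\},\qquad u^\nu_i=\int_0^{d_i}\mathbf 1_{W_\nu}(z)\,dz.$$

The sets $W_\nu$ partition $\mathbb R\setminus Z$, so $\sum_\nu u^\nu=d$.

For an interval $I$, let $\lambda_\nu$ be the fraction of $I$ that lies in $W_\nu$. Then $1-\sum_\nu\lambda_\nu^2$ is the probability that two independent uniform points of $I$ lie in different sets $W_\nu$. For fixed points $z,z'$, the random shift $U$ separates them with probability at most $|\ln\rho(z)-\ln\rho(z')|/L$. Lemma 2(b) therefore gives

$$\mathbb E\Big(1-\sum_\nu\lambda_\nu^2\Big)\le\frac3L. \tag{3}$$

Let $\Gamma$ be a finite set containing $0$ such that $u^\nu_i/\tau_\nu$ always lies in $[\min\Gamma,\max\Gamma]$. We round $u^\nu$ to a vector $v^\nu$ with coordinates in $\tau_\nu\Gamma$, using one further independent variable $U'$ that is uniform in $[0,1)$. Elements of $\tau_\nu\Gamma$ are left unchanged. A number $z$ strictly between consecutive elements $z^-<z^+$ is sent to $z^+$ if $U'<(z-z^-)/(z^+-z^-)$, and to $z^-$ otherwise.

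This rounding is nondecreasing in $z$, and $\mathbb E(v^\nu\mid U)=u^\nu$. In particular, both $u^\nu_i$ and $v^\nu_i$ are nondecreasing functions of $d_i$. Write $\xi^\nu=v^\nu-u^\nu$.

The vectors $u^\nu$ and $v^\nu$ are $O(\tau_\nu)$, and they vanish for all large $\nu$. Consequently, the series below converge absolutely and uniformly in $U,U'$.

**Lemma 3.** *Assume (1). Suppose that $F(v)\ge0$ whenever $\tau>0$ and all coordinates of $v$ lie in $\tau\Gamma$. Then*

$$F(d)\ge-\frac3LP(d)-\sum_{(i,j)\in A}\beta_{ij}\,\mathbb E\sum_\nu|\xi^\nu_i-\xi^\nu_j|^p.$$

**Proof.** Consider an arc with $\ell=d_i-d_j\ne0$, and define $\lambda_\nu$ for the interval between $d_j$ and $d_i$. Given $U$, the difference $v^\nu_i-v^\nu_j$ is zero or has the sign of $\ell$, and its mean is $\lambda_\nu\ell$. Applying Lemma 1(b), then Lemma 1(a), and then (3), we obtain

$$\mathbb E\sum_\nu r_{ij}(v^\nu_i-v^\nu_j)\le r_{ij}(\ell)+\frac3L\alpha_{ij}|\ell|^p+\beta_{ij}\,\mathbb E\sum_\nu|\xi^\nu_i-\xi^\nu_j|^p.$$

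If $\ell=0$, both sides vanish. The sum of the left sides over all arcs is $\mathbb E\sum_\nu F(v^\nu)\ge0$. ∎

## 3. SUBSET SUMS

To make $L$ large in Lemma 3, we need a few numbers whose subset sums approximate all magnitudes in a long range. With $K$ powers of two the range is only $2^K$. Cancellation allows a range of $K^{\Omega(K)}$.

It is known that the longest geometrically increasing sequence of subset sums of $K$ reals has length $\Theta(K\log K)$. The upper bound is due to Goemans and the lower bound to Goldmann; see Radzik (1998) and Goemans et al. (2017). We need a version in which the sums are also closely spaced. Our construction uses the triangular structure over subsets that appears in coin weighing (Lindström 1965) and in the threshold functions of Håstad (1994).

**Lemma 4.** *Let $K=16^h$, where $h\ge2$ is an integer. There is a finite set $\Lambda$ with least element $1$ such that:*

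*(a) consecutive elements have ratio at most $1+3/K^2$;*

*(b) $\ln\max\Lambda\ge(K\ln K)/16$;*

*(c) every vector with coordinates in $\{\pm(\gamma-1):\gamma\in\Lambda\}$ is a $32K$-move.*

**Proof.** Put $R=2^h\ge4$, so that $K=R^4$. A set $H$ of $4h$ elements has $K$ subsets, and at least half of them have size at least $2h$. List $K/2$ of these as $S_0,\dots,S_{K/2-1}$, in nondecreasing order of size. For $T\subseteq H$ define

$$t_T=\sum_{a=0}^{K/2-1}2^{|S_a|-4h}R^a(-1)^{|S_a\cap T|}.$$

For $V\subseteq S_a$ consider the signed sum

$$\sigma(a,V)=(-1)^{|V|}\sum_{T:\,T\cap S_a=V}t_T.$$

The sum of $(-1)^{|S_{a'}\cap T|}$ over these $T$ is zero unless $S_{a'}\subseteq S_a$. In that case it equals $2^{4h-|S_a|}(-1)^{|S_{a'}\cap V|}$. Thus the index $a'=a$ contributes $R^a$ to $\sigma(a,V)$. A proper subset $S_{a'}$ has $a'<a$ and contributes at most $R^{a'}/2$ in absolute value. Hence

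$$|\sigma(a,V)-R^a|\le R^{a-1}.$$

For each $a$ there are at least $R^2$ choices of $V$, and the corresponding sums use disjoint collections of indices $T$.

Let $R\le z\le R^{K/2+1}$, and choose $a\in\{0,\dots,K/2-1\}$ with $R^{a+1}\le z\le R^{a+2}$. Add $\lfloor z/R^a\rfloor\le R^2$ of the numbers $\sigma(a,V)$. The result is a combination of the $t_T$ with coefficients $0,\pm1$, and its distance from $z$ is at most

$$R^a+z/R\le2z/R\le z/\sqrt R.$$

Negative $z$ are treated symmetrically, and for $|z|<R$ we use the empty sum. So every $z$ with $|z|\le R^{K/2+1}$ is approximated within $\max\{|z|/\sqrt R,R\}$.

Apply this approximation sixteen times, each time to the remaining error. It follows that every such $z$ is within $\max\{|z|/K^2,R\}$ of the set

$$\Sigma=\Big\{\sum_T y_Tt_T:\ y_T\in\mathbb Z,\ |y_T|\le16\Big\}.$$

Put $Y=R^{K/2-8}$. Taking $z=R^9(y-1)$ shows that every $y\in[1,Y]$ is within $y/K^2$ of $1+R^{-9}\Sigma$. Define

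$$\Lambda=(1+R^{-9}\Sigma)\cap[1,Y].$$

If $\gamma<\gamma'$ are consecutive in $\Lambda$, approximating their midpoint gives $\gamma'-\gamma\le(\gamma+\gamma')/K^2$. This implies (a). Approximating $Y/2$ gives $\max\Lambda\ge Y/4\ge R^{K/2-9}\ge R^{K/4}$, which is (b).

Finally, an integer vector with coordinates in $[-16,16]$ is a sum of 32 binary vectors with signs. A vector with coordinates in $R^{-9}\Sigma$ is a linear combination of $K$ such integer vectors. Since $\Sigma=-\Sigma$, (c) follows. ∎

## 4. OPTIMALITY CONDITIONS

**Theorem 1.** *There is an absolute constant $C$ with the following property. If the losses satisfy (1) at $x$, and $x$ is $k$-optimal, then for every $d\in\mathbb R^n$,*

$$f(x+d)\ge f(x)-\min\Big\{P(d),\ \frac{C}{k\ln(k+1)}P(d)+\frac{C}{k^2}Q(d)\Big\}.$$

*The bound $f(x+d)\ge f(x)-P(d)$ requires only the left inequality of (1).*

**Proof.** Let $a_0<\cdots<a_m$ be the distinct coordinates of $d$, and let $b^\nu$ be the incidence vector of $\{i:d_i\ge a_\nu\}$. As in Hassin's argument,

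$$d=a_0\mathbf 1+\sum_{\nu=1}^m(a_\nu-a_{\nu-1})b^\nu. \tag{4}$$

Each summand is a $1$-move, and on each arc the differences of the summands have a common weak sign. Lemma 1(a), which for finite sums uses only the left inequality of (1), gives

$$0\le\sum_{\nu=1}^m F\big((a_\nu-a_{\nu-1})b^\nu\big)\le F(d)+P(d).$$

This is the first bound. With $C$ large enough, it also implies the second bound for $k<2^{13}$.

Now let $k\ge2^{13}$. Choose the largest $K=16^h$ with $32K\le k$. Then $h\ge2$ and $K>k/512$. Take $\Lambda$ from Lemma 4, and use the construction of Section 2 with

$$Z=\{0\},\qquad L=\ln\max\Lambda,\qquad\Gamma=\{\pm(\gamma-1):\gamma\in\Lambda\}.$$

Here $\rho(z)=|z|$, so

$$u^\nu_i=\operatorname{sgn}(d_i)\min\big\{(|d_i|-\tau_\nu)^+,\ \tau_{\nu+1}-\tau_\nu\big\}.$$

In particular $|u_i^\nu|/\tau_\nu\le e^L-1=\max\Gamma$, as required. The hypothesis of Lemma 3 holds by Lemma 4(c) and $k$-optimality.

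The number $u^\nu_i$ already belongs to $\tau_\nu\Gamma$ unless $\tau_\nu<|d_i|<\tau_{\nu+1}$. In that case $|d_i|=\tau_\nu+|u^\nu_i|$ lies between consecutive elements of $\tau_\nu\Lambda$. With $q=1+3/K^2$, we therefore have

$$|\xi^\nu_i|\le\begin{cases}(q-1)|d_i|&\text{if }\tau_\nu<|d_i|<\tau_{\nu+1},\\0&\text{otherwise.}\end{cases} \tag{5}$$

For each $i$ the first case occurs for at most one $\nu$. Since $p\le2$,

$$\sum_\nu|\xi^\nu_i-\xi^\nu_j|^p\le2(q-1)^p\left(|d_i|^p+|d_j|^p\right).$$

Lemma 3 now gives

$$F(d)\ge-\frac3LP(d)-2(q-1)^pQ(d)\ge-\frac{48}{K\ln K}P(d)-\frac6{K^2}Q(d).$$

As $K\ge256$ and $K>k/512$, the second bound follows. ∎

### Comments

To recover Hassin's main theorem, apply Theorem 1 to the function $d\mapsto f'(x,d)$ at the origin. Its losses are linear on each half-line, so $P=Q=0$. A negative shift of a set has the same effect as a positive shift of its complement. Hence nonnegativity on binary vectors is exactly $1$-optimality, and the conclusion is $f'(x,d)\ge0$ for all $d$. His theorem for convex losses is the case $\alpha_{ij}=0$ of the first bound.

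The constant $C$ produced above is large. For small $k$ one can instead take any $q>1$, $\Lambda=\{1,q,\dots,q^k\}$ and $\Gamma=\Lambda-1$. A vector with at most $k$ distinct nonzero values is a $k$-move, so for $d\ge0$ the same proof gives

$$F(d)\ge-\frac{3}{k\ln q}P(d)-2(q-1)^pQ(d).$$

It is convenient to combine the two terms of Theorem 1. Define

$$D(d)=\sum_{(i,j)\in A}(\alpha_{ij}+\beta_{ij})\left(|d_i|^p+|d_j|^p\right),\qquad\varepsilon_k=\frac{2C}{k\ln(k+1)}.$$

Every $k$-optimal solution satisfies

$$f(x)\le f(y)+\varepsilon_kD(y-x)\qquad\text{for all }y\in\mathbb R^n. \tag{6}$$

Under a growth condition this becomes an exact test, in which $k$ depends only on the growth constant.

**Theorem 2.** *Let the losses satisfy (1) at $x$, and let the set $X^*$ of global minimizers be nonempty. Suppose that*

$$f(x)-\min f\ge\mu\inf_{y\in X^*}D(y-x)$$

*for some $\mu>\varepsilon_k$. Then $x$ is a global minimizer if and only if it is $k$-optimal.*

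**Proof.** A global minimizer is clearly $k$-optimal. Conversely, (6) gives $f(x)-\min f\le(\varepsilon_k/\mu)(f(x)-\min f)$, so $f(x)=\min f$. ∎

The term $Q$ charges an arc even when its two ends move together. Once $k$ exceeds $\log_2n$, this charge can be removed, whatever the constants $\alpha_{ij},\beta_{ij}$ and the spacing of the coordinates of $d$.

**Theorem 3.** *Let the losses satisfy (1) at $x$, and let $x$ be $k$-optimal, where $k\ge\log_2n+s$ and $s\ge2$. Then for every $d\in\mathbb R^n$,*

$$f(x+d)\ge f(x)-\sum_{(i,j)\in A}\Big(\frac9s\,\alpha_{ij}+\big(8\cdot2^{-s/2}\big)^p\beta_{ij}\Big)|d_i-d_j|^p.$$

**Proof.** We may assume that $\min_id_i=0$. Let $Z$ be the set of coordinates of $d$, and let $e^L=2^{s/2}\ge2$. By Lemma 2(a), $W_\nu$ has measure at most $2n\tau_{\nu+1}$. Thus $0\le u^\nu_i/\tau_\nu\le2ne^L$, and we may take

$$\Gamma=\eta\,\{0,1,\dots,2^k-1\},\qquad\eta=\frac{2ne^L}{2^k-1}\le4\cdot2^{-s/2}.$$

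By binary expansion, every vector with coordinates in $\tau\Gamma$ is a $k$-move.

Consider an arc with $\ell=|d_i-d_j|>0$. The interval between $d_i$ and $d_j$ contains at least two points of $Z$, so $\rho\le\ell/2$ on it. If $\tau_\nu>\ell/2$, then $W_\nu$ misses this interval. In that case $u^\nu_i=u^\nu_j$, and hence $\xi^\nu_i=\xi^\nu_j$.

For the remaining $\nu$ we have $|\xi^\nu_i-\xi^\nu_j|\le2\eta\tau_\nu$, and these $\tau_\nu$ sum to at most $\ell$. Therefore

$$\sum_\nu|\xi^\nu_i-\xi^\nu_j|^p\le(2\eta\ell)^p.$$

This also holds when $\ell=0$. Since $3/L\le9/s$, Lemma 3 completes the proof. ∎

## 5. A LOWER BOUND

We now show that the order of $\varepsilon_k$ in (6) cannot be improved.

**Theorem 4.** *There is an absolute constant $c_0>0$ such that, for every $k\ge1$ and $p\in[1,2]$, there is an instance satisfying (1) in which $0$ is $k$-optimal and some $d$ has*

$$f(d)\le f(0)-\frac{c_0}{k\ln(k+1)}D(d)<f(0).$$

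*Its losses are bounded and continuously differentiable.*

**Proof.** Let $m=\lceil4(k+1)\ln(7k)\rceil+2$, and take nodes $0,1,\dots,m$. Define

$$z_i=2^{-i}(x_i-x_0),\qquad\phi(z)=\big((1-25z^2)^+\big)^2,\qquad\omega(z)=1-\phi(z)-\phi(z-1).$$

The function $\omega$ is nonnegative, vanishes at $0$ and $1$, and equals $1$ at distance at least $1/5$ from both. Let

$$f(x)=\sum_{i=1}^m\Big(\omega(z_i)-\frac1m\phi(z_i-1)\Big)+\sum_{i=1}^{m-1}\omega(2z_{i+1}-z_i).$$

This function is arc separable, because $2z_{i+1}-z_i=2^{-i}(x_{i+1}-x_i)$. Also $f(0)=0$.

Call a node $i\ge1$ *on* if $|z_i-1|<1/5$, and *off* if $|z_i|<1/5$. We claim that $f(x)\ge0$ unless all these nodes are on. If none is on, there are no negative terms. If some but not all are on, there are two cases. If a node is neither on nor off, it has $\omega(z_i)=1$. Otherwise two consecutive nodes have opposite states. Then $2z_{i+1}-z_i$ is within $3/5$ of $2$ or of $-1$, and the corresponding term equals $1$. The negative terms total at least $-1$, which proves the claim.

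Next we show that no $k$-move turns all nodes on. This step is Goemans' argument (see Radzik 1998). For a $k$-move $v$ with step sizes $t\in\mathbb R^k$, we have $v_i-v_0=y^i\cdot t$ with $y^i\in\{0,\pm1\}^k$. If all nodes are on, then

$$y^1\cdot t\ge1,\qquad(3y^{i+1}-4y^i)\cdot t\ge0\quad(1\le i<m).$$

A feasible linear system has a solution obtained from a nonsingular square subsystem of equalities, with the remaining variables set to zero. Here the coefficients are integers in $[-7,7]$ and the right sides are $0$ or $1$. By Cramer's rule, such a solution $t^*$ has all coordinates at most $k!\,7^k$ in absolute value. Hence

$$(4/3)^{m-1}\le y^m\cdot t^*\le k\cdot k!\,7^k\le(7k)^{k+1}.$$

Since $\ln(4/3)>1/4$, this contradicts the choice of $m$. Thus $0$ is $k$-optimal.

Finally, let $d_0=0$ and $d_i=2^i$ for $i\ge1$. Then $f(d)=-1$. Each loss with index $i$ has the form $\psi(2^{-i}t)$, where $\psi'$ is bounded and Lipschitz with absolute constants. The difference of slopes in (2) is therefore bounded in absolute value by

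$$C_12^{-i}\min\{1,2^{-i}(t'-t)\}\le C_12^{-ip}(t'-t)^{p-1}$$

for an absolute constant $C_1$. So we may take $\alpha=\beta=C_12^{-ip}$ on these arcs. This gives $0<D(d)\le12C_1m=O(k\ln(k+1))$, as required. ∎

In this example $k-\log_2n\ge k/2$ for large $k$. Hence the two coefficients in Theorem 3 cannot both be replaced by $o(1/(s\log s))$.

## 6. PERIODIC LOSS FUNCTIONS

Suppose that the losses have a common period $c$, and let $\|t\|$ be the distance from $t$ to $c\mathbb Z$. We consider losses $g_{ij}$ with Lipschitz constants $w_{ij}$ such that

$$g_{ij}(t)\ge\mu w_{ij}\|t-\theta_{ij}\|\qquad\text{for all }t, \tag{7}$$

for some preferred offsets $\theta_{ij}$ and some $\mu>0$. The weighted deviations $w_{ij}\|t-\theta_{ij}\|$ are the case $\mu=1$. A continuous piecewise linear loss with one minimizer per period satisfies (7) for some $\mu>0$, after its minimum is subtracted.

**Theorem 5.** *(a) Let the losses be periodic and Lipschitz and satisfy (7). Let $s\ge2$, $k\ge\log_2n+s$ and $\epsilon=72/(\mu s)<1$. Then every $k$-optimal solution satisfies*

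$$f(x)\le\frac{1+\epsilon}{1-\epsilon}\min f.$$

*(b) If $k\le\log_2n-1$, there is such an instance on $n$ nodes, with $\mu=1$ and $\min f=0$, that has a $k$-optimal solution of positive value.*

**Proof.** (a) Let $y$ be a global minimizer. Choose $a$ uniformly in $[0,c)$, and let $d_i\in[a,a+c)$ be congruent to $y_i-x_i$ modulo $c$. Then $f(x+d)=f(y)$.

The number $\delta=\|d_i-d_j\|$ does not depend on $a$. The difference $|d_i-d_j|$ equals $c-\delta$ with probability $\delta/c$, and equals $\delta$ otherwise, so its mean is at most $2\delta$. By (7) and the triangle inequality,

$$\mu w_{ij}\delta\le g_{ij}(x_i-x_j)+g_{ij}(y_i-y_j).$$

Apply Theorem 3 with $p=1$ and $\alpha_{ij}=\beta_{ij}=2w_{ij}$. Since $8\cdot2^{-s/2}\le9/s$,

$$f(x)-f(y)\le\frac{36}s\sum_{(i,j)\in A}w_{ij}\,\mathbb E|d_i-d_j|\le\epsilon\big(f(x)+f(y)\big).$$

(b) Take a cycle with nodes $0,\dots,n-1$, the loss $\|t\|$ on each arc, and $x_i=ic/n$. Then $f(x)=c$ and $f(0)=0$.

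Let $v$ be a $k$-move. With indices modulo $n$, let $\Delta_i\in(-c/2,c/2]$ be congruent to $c/n+v_{i+1}-v_i$. Then $f(x+v)=\sum_i|\Delta_i|$ and $\sum_i\Delta_i\in c\mathbb Z$. If the latter sum is nonzero, then $f(x+v)\ge c$.

Suppose that it is zero. The sequence $v_0,v_1,\dots,v_n=v_0$ is a closed walk on at most $2^k\le n/2$ values. Partition its steps into simple cycles, with loops allowed. Each cycle has at most $n/2$ steps, and on each cycle the numbers $\Delta_i-c/n$ sum to a multiple of $c$.

These multiples add up to $-c$, so one of them is at most $-c$. On that cycle the $\Delta_i$ sum to at most $-c/2$. The remaining $\Delta_i$ then sum to at least $c/2$, and again $f(x+v)\ge c$. Thus $x$ is $k$-optimal. ∎

## 7. NONSEPARABLE LOSS FUNCTIONS

We finally allow a loss to depend on all the differences within a nonempty set $e\subseteq N$, of any size. Write $\operatorname{osc}_e(d)=\max_{i\in e}d_i-\min_{i\in e}d_i$. Assume that, for a finite family of such sets,

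$$F(d)=h(d)+\sum_er_e(d),\qquad r_e(0)=0,\qquad|r_e(u)-r_e(v)|\le\kappa_e\operatorname{osc}_e(u-v). \tag{8}$$

Here $h(\mathbf 1)=0$, and $h$ is linear on the cone $\{d:d_{\pi(1)}\le\cdots\le d_{\pi(n)}\}$ for each ordering $\pi$ of the nodes. For example, $h$ may be zero, or a directional derivative of the kind in Hassin's theorem.

**Theorem 6.** *There is an absolute constant $C'$ such that, if (8) holds and $x$ is $k$-optimal, then for every $d\in\mathbb R^n$,*

$$f(x+d)\ge f(x)-\frac{C'}{k\ln(k+1)}\sum_e\kappa_e\max_{i\in e}|d_i|.$$

*The order of the coefficient is best possible, even when $F$ is convex and positively homogeneous and each set $e$ has three nodes.*

**Proof.** Suppose that $d=\sum_\nu u^\nu$, where each $u^\nu_i$ is a nondecreasing function of $d_i$. Fix $e$ with $\ell=\operatorname{osc}_e(d)>0$, and write $\operatorname{osc}_e(u^\nu)=\lambda_\nu\ell$. The $\lambda_\nu$ sum to $1$.

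Let $\lambda^*$ be the largest of them, attained by the piece $u^*$. Then $r_e(u^*)\le r_e(d)+\kappa_e(1-\lambda^*)\ell$, and the other pieces contribute at most $\kappa_e(1-\lambda^*)\ell$ in total. Since $\lambda^*\ge\sum_\nu\lambda_\nu^2$,

$$\sum_\nu r_e(u^\nu)\le r_e(d)+2\kappa_e\ell\Big(1-\sum_\nu\lambda_\nu^2\Big). \tag{9}$$

Sets with $\ell=0$ contribute nothing. All the pieces lie in one cone on which $h$ is linear, so $\sum_\nu h(u^\nu)=h(d)$. Applying these facts to (4) gives $F(d)\ge-2\sum_e\kappa_e\operatorname{osc}_e(d)$, which suffices for $k<2^{13}$.

For larger $k$, use the vectors $u^\nu,v^\nu$ from the proof of Theorem 1. They lie in a common cone of linearity of $h$, so $\mathbb E\sum_\nu h(v^\nu)=h(d)$. Put $B_e=\max_{i\in e}|d_i|$. By (5) and $e^L\ge2$,

$$\sum_\nu\operatorname{osc}_e(\xi^\nu)\le2(q-1)\sum_{\nu:\,\tau_\nu<B_e}\min\{B_e,\tau_{\nu+1}\}\le6(q-1)B_e.$$

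Combining this with (3), (8), (9) and $\ell\le2B_e$, we obtain

$$0\le\mathbb E\sum_\nu F(v^\nu)\le F(d)+\Big(\frac{12}L+6(q-1)\Big)\sum_e\kappa_eB_e.$$

This proves the bound, because $L\ge(K\ln K)/16$ and $q-1=3/K^2$.

For the lower bound, keep the notation of Theorem 4 and let

$$f(x)=-\frac{z_1}5+\sum_{i=1}^{m-1}|z_{i+1}-z_i|.$$

The linear term serves as $h$. The $i$th remaining term is $2^{-i-1}|x_{i+1}-2x_i+x_0|$, so it has $\kappa_e=2^{-i}$ on $e=\{0,i,i+1\}$.

If $f(v)<0$, then $z_1>0$ and $|z_i-z_1|<z_1/5$ for all $i$. Thus $v/z_1$ turns all nodes on, and $v$ is not a $k$-move. Hence $0$ is $k$-optimal. The vector with $d_0=0$ and $d_i=2^i$ has $f(d)=-1/5$ and $\sum_e\kappa_eB_e=2(m-1)=O(k\ln(k+1))$. ∎

If the terms $r_e$ are directionally differentiable, their directional derivatives have the same Lipschitz constants. Theorem 6 then applies to $f'(x,\cdot)$ whenever this function is nonnegative on $k$-moves. Since the last example is positively homogeneous, the order is also optimal for this first-order test.

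## 8. SUMMARY

We extended the binary test for stationarity to a global condition based on sums of $k$ binary directions. Under the curvature bound (1), the optimal coefficient of the displacement penalty has order $1/(k\log(k+1))$, independently of the network. The same holds for nonseparable Lipschitz losses of the form (8). For periodic Lipschitz losses satisfying (7) with fixed $\mu$, the worst ratio of a $k$-optimal value to the optimum passes from infinity to $1+O(1/s)$ as $k$ passes from $\log_2n-1$ to $\log_2n+s$, for large $s$.

Two questions remain open. The best coefficient in Theorem 3 lies between the orders $1/(s\log s)$ and $1/s$, and we have not closed this gap. It would also be useful to identify classes of nonconvex losses for which an improving $k$-move can be found efficiently.
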